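\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\theoremstyle{definition}
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{remark}{\sc Remark}[section]
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\GD}{\Gamma^\Delta}

\begin{document}

\title{\bf A Short Proof for Deadbeat Disturbance Accommodation with Limited Model Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a network of fully actuated scalar subsystems, in which each linear subcontroller may measure the states that act on its subsystem but is designed from that subsystem's model alone. Farokhi, Langbort and Johansson showed that, if the plant graph has no sink, the deadbeat strategy for disturbance accommodation is undominated and has the least competitive ratio. This ratio is $(2\epsilon^2+1+\sqrt{4\epsilon^2+1})/(2\epsilon^2)$, where $\epsilon$ is the lower bound on the input gains. We give a short proof. The ratio is measured against the full-information controller that they construct, or against any benchmark with the properties that their proof uses. The constant turns out to be the squared norm of a $2\times2$ shear, and one family of test plants leads to both the lower bound and undominatedness. We also correct the converse for graphs with sinks: the deadbeat strategy is dominated exactly when some sink has a self-loop.
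\end{abstract}

\section{Introduction}
The designer of one controller in a large network often knows the model of only one subsystem. Langbort and Delvenne~\cite{LD} proposed to quantify the resulting loss through the competitive ratio and domination. For static control of fully actuated networks without sinks, the deadbeat strategy is undominated and has the least ratio, $1+1/\epsilon^2$~\cite{static}. Farokhi, Langbort and Johansson~\cite{FLJ} added input disturbances with known dynamics and unknown initial value. Their main theorem~\cite[Theorem~4.4]{FLJ} states that, for plant graphs without sinks and control graphs containing the plant graph, a dynamic deadbeat strategy is undominated and has the least ratio, namely
\begin{equation}\label{beta}
\beta=\frac{2\epsilon^2+1+\sqrt{4\epsilon^2+1}}{2\epsilon^2}.
\end{equation}

Their upper bound passes through a singular Riccati equation of order $2n$, its regularization, a matrix bound for the regularized solution, a limit theorem, and a Schur complement. The journal version~\cite{journal} takes the same route. Their lower bound evaluates the costs at explicit initial conditions involving radicals. For the domination statement, \cite{FLJ} refers to the thesis~\cite{thesis}. We know of no later proof.

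We prove the whole theorem (Theorem~\ref{main} below) from three observations.
\begin{enumerate}
\item A row-by-row change of variables removes the disturbance dynamics and turns the deadbeat controller into zero.
\item The costs can then be compared one scalar term at a time. Each comparison is the norm bound for a $2\times2$ shear, which also identifies the worst case.
\item Increasing the coupling and the input gain of a downstream node \emph{together} gives one sharp inequality, which serves for both the lower bound and undominatedness.
\end{enumerate}
The only outside result we need is the existence of the ordinary linear quadratic regulator.

Several ingredients have precedents. Eliminating a disturbance by differencing goes back to Johnson~\cite{Johnson}, and describing controllers by their closed loops is in the spirit of~\cite{SLS}. Testing a design against a large downstream coupling is the idea of \cite[Lemma~4.3]{FLJ}. Lemma~\ref{shear}(\textit{a}) and formula~\eqref{JC} are forms of Lemma~4.2 and equation~(20) of~\cite{FLJ}, and we prove them afresh.

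Two points in~\cite{FLJ} need care. First, the denominator of the ratio cannot be read as a minimum taken separately for each initial condition, since every ratio would then be infinite. We therefore state explicitly the properties of the denominator on which~\cite{FLJ} relies (Definition~\ref{bench}). Second, \cite{FLJ} also asserts that the deadbeat strategy is dominated whenever there is a sink. This claim lies outside the no-sink hypothesis of the theorem, and it is false in general. Theorem~\ref{sinks} gives the correct criterion.

Section~\ref{s2} sets up the problem, and Section~\ref{s3} computes the two relevant costs. Section~\ref{s4} proves the main theorem and then treats sinks. Section~\ref{s5} records what the same argument gives for other design graphs, and Section~\ref{s6} concludes.

\subsection{Notation}
We write $A_i$ for row $i$ of a matrix $A$, $a_{ij}$ for its entries, $e_i$ for the standard unit vectors, and $|\cdot|$ for the Euclidean norm. Graphs are directed, have vertex set $\{1,\dots,n\}$, and may have self-loops. A node is a \emph{sink} if it has no edge to another node. It is \emph{isolated} if it has no edge to or from another node. A graph is \emph{totally disconnected} if all its nodes are isolated.

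\section{Mathematical Formulation}\label{s2}
\subsection{Plant Model}
Fix $\epsilon>0$ and a plant graph $G_\p$ with edge set $E_\p$. A plant $P=(A,B,D,x_0,w_0)\in\p$ is a system in $\mathbb R^n$ of the form
\[
x(k+1)=Ax(k)+B\xi(k),\qquad \xi(k)=u(k)+w(k),\qquad w(k+1)=Dw(k),
\]
with $x(0)=x_0$ and $w(0)=w_0$. Here $a_{ij}=0$ unless $(j,i)\in E_\p$, the matrices $B$ and $D$ are diagonal, and $|b_{ii}|\ge\epsilon$. The \emph{model of node $i$} is $(A_i,b_{ii},d_{ii})$. We put
\[
y=Bw_0-Dx_0 .
\]
As $B$ is invertible, we may prescribe $x_0$ and $y$ freely in place of $x_0$ and $w_0$.

\subsection{Controller}
Throughout, the control graph $G_\K$ contains $G_\p$ and all self-loops. The set $\K$ consists of the proper real rational $n\times n$ matrices $K(z)$ with $k_{ij}=0$ unless $(j,i)\in E_\K$. A controller $K$ starts from zero internal state and maps $x$ to $u$.

\subsection{Control Design Methods}
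The design graph $G_\C$ contains all self-loops. A strategy $\Gamma\in\C$ assigns to each $(A,B,D)$ a controller in $\K$ whose row $i$ depends only on the models of the nodes $j$ with $(j,i)\in E_\C$.

Both controllers of interest belong to one family. For a constant matrix $L$, let
\[
K_L(z)=L-B^{-1}D+(zI-D)^{-1}B^{-1}D(A+BL-D).
\]
The \emph{deadbeat strategy} $\GD\in\C$ takes $L=-B^{-1}A$.

For the second controller we recall the linear quadratic regulator~\cite{AM}. Let $V(v)$ be the least value of $\sum_{k\ge0}(|x(k)|^2+|\xi(k)|^2)$ over all input sequences $\xi$, when $x(0)=v$. Since $(A,B)$ is controllable, $V$ is a quadratic form and the minimum is attained by a constant feedback $\xi=L^*x$. In particular, $|v|^2+|\xi|^2+V(Av+B\xi)$ has minimum $V(v)$, attained at $\xi=L^*v$.

The \emph{optimal centralized controller} is $K_C^*=K_{L^*}$. This is the controller of \cite[Section~3.1]{FLJ}. There $\xi(k+1)$ is chosen through an unpenalized auxiliary input, so the optimal choice is $L^*x(k+1)$. The gains of~\cite{FLJ} are thus $G_1=L^*A$ and $G_2=L^*B-D$, and substituting them gives $K_{L^*}$.

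\subsection{Performance Metrics}
The cost of a controller is
\[
J_P(K)=\sum_{k=0}^\infty\bigl(|x(k)|^2+|\xi(k)|^2\bigr),
\]
and $J_P(\Gamma)$ abbreviates $J_P(\Gamma(A,B,D))$.

\begin{definition}[Competitive Ratio]\label{bench}
A \emph{benchmark} is a function $J^*:\p\to[0,\infty)$ such that
\begin{itemize}
\item[(B1)] $J^*(P)\ge J_P(K_C^*)$, with equality when $A=ae_ie_j^T$ with $i\ne j$;
\item[(B2)] $J^*(P)\le J_P(\GD)$ when $x_0=0$.
\end{itemize}
Fix any benchmark. The competitive ratio of $\Gamma$ is $r_\p(\Gamma)=\sup_{P\in\p}J_P(\Gamma)/J^*(P)$, where $0/0=1$.
\end{definition}

The basic example is $J^*(P)=J_P(K_C^*)$, for which (B2) is checked in Section~\ref{s3}. The denominator $J_P(K^*(P))$ of~\cite{FLJ} is used there with both properties: (B1) appears in equation~(24) and Lemma~4.1, and (B2) in the proof of Lemma~4.3.

\begin{remark}
Taken literally, \cite[Definition~2.1]{FLJ} lets the reference controller depend on $(x_0,w_0)$. That reading violates (B1) and makes every ratio infinite. Take $A=D=0$, $x_0=te_1$ and $w_0=e_1$. The gain $-t^{-1}e_1e_1^T$ has cost $t^2$, whereas any fixed controller has $\xi(0)\to e_1$ as $t\to0$.
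\end{remark}

\begin{definition}[Domination]
A strategy $\Gamma$ dominates $\Gamma'$ if $J_P(\Gamma)\le J_P(\Gamma')$ for every $P\in\p$, strictly for at least one $P$. A strategy is undominated if no member of $\C$ dominates it.
\end{definition}

\subsection{Problem Formulation}
We ask whether $\GD$ minimizes $r_\p$ over $\C$ and whether it is undominated. The second question does not involve the benchmark.

\section{Preliminary Results}\label{s3}
We begin with the change of variables. To a controller $K$ associate
\[
M(z)=D+(I-z^{-1}D)\bigl(A+BK(z)\bigr)=\sum_{t\ge0}M^{(t)}z^{-t}.
\]
This is a bijection of $\K$ onto itself. Given the model of node $i$, row $i$ of $K$ and row $i$ of $M$ determine each other. Hence a strategy may be specified through $M$, under the same information constraints.

\begin{lemma}\label{loop}
The closed loop satisfies
\begin{equation}\label{rec}
x(1)=M^{(0)}x_0+y,\qquad x(k+1)=\sum_{t=0}^kM^{(t)}x(k-t)\quad(k\ge1).
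\end{equation}
For $K=K_L$, the matrix $M$ is the constant $A+BL$.
\end{lemma}
\begin{proof}
The response of $A+BK$ to $x$ is $g(k)=x(k+1)-BD^kw_0$ for $k\ge0$, with $g(-1)=0$. So the response of $M$ to $x$ is $Dx(k)+g(k)-Dg(k-1)$. This equals $x(1)-y$ for $k=0$ and $x(k+1)$ for $k\ge1$. The last claim follows from $A+BK_L=(I-z^{-1}D)^{-1}(A+BL-D)$.
\end{proof}

Next, for $b\neq0$, define
\[
\phi_b(p,\eta)=\frac{(\eta-p)^2}{b^2}+\eta^2,\qquad
\psi_b(p,\eta)=\frac{p^2}{1+b^2}+\Bigl(1+\frac1{b^2}\Bigr)\eta^2 .
\]
Since $b_{ii}\xi_i(k)=x_i(k+1)-A_ix(k)$, the cost of any trajectory is
\begin{equation}\label{cost}
|x_0|^2+\sum_{k\ge0}\sum_{i=1}^n\phi_{b_{ii}}\bigl(A_ix(k),\,x_i(k+1)\bigr).
\end{equation}

\begin{lemma}\label{shear}
\textup{(\textit{a})} $\phi_b(p,\eta)\ge p^2/(1+b^2)$, with equality exactly when $\eta=p/(1+b^2)$.

\noindent\textup{(\textit{b})} If $|b|\ge\epsilon$, then $\phi_b\le\beta\psi_b$. For $b=\epsilon$, equality holds at some $(p,\eta)\ne(0,0)$.
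\end{lemma}
\begin{proof}
In the coordinates $\alpha=p/\sqrt{1+b^2}$ and $\gamma=\eta\sqrt{1+b^2}/b$,
\[
\phi_b=\alpha^2+(\gamma-\alpha/b)^2,\qquad \psi_b=\alpha^2+\gamma^2 .
\]
This gives (\textit{a}). It also shows that the maximum of $\phi_b/\psi_b$ is the larger eigenvalue $\mu$ of $T^TT$, where $T$ is the shear $(\alpha,\gamma)\mapsto(\alpha,\gamma-\alpha/b)$. The matrix $T^TT$ has determinant $1$ and trace $2+b^{-2}$, so $\mu+\mu^{-1}=2+b^{-2}$. Thus $\mu$ decreases with $|b|$, and at $|b|=\epsilon$ it is the number $\beta>1$ in~\eqref{beta}.
\end{proof}

\subsection{Optimal Centralized Control Design Strategy}
\begin{lemma}\label{central}
For every plant,
\begin{equation}\label{lower}
J_P(K_C^*)\ge|x_0|^2+\sum_{i=1}^n\bigl[\psi_{b_{ii}}(A_ix_0,y_i)+\psi_{b_{ii}}(A_iy,0)\bigr].
\end{equation}
Equality holds when $A=ae_ie_j^T$ with $i\ne j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{loop}, $\xi(0)=L^*x_0+B^{-1}y$, and $\xi(k)=L^*x(k)$ afterwards. The cost is therefore $|x_0|^2+|\xi(0)|^2+V(Ax_0+B\xi(0))$. Expanding this quadratic function of $\xi(0)$ about its minimizer $L^*x_0$ gives
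\begin{equation}\label{JC}
J_P(K_C^*)=V(x_0)+|B^{-1}y|^2+V(y).
\end{equation}
Keeping only the terms with $k=0$ in~\eqref{cost}, Lemma~\ref{shear}(\textit{a}) yields
\[
V(v)\ge|v|^2+\sum_{i=1}^n\frac{(A_iv)^2}{1+b_{ii}^2}.
\]
With $v=x_0$ and $v=y$, this proves~\eqref{lower}. If $A=ae_ie_j^T$ with $i\neq j$, the minimizing $x(1)$ is a multiple of $e_i$. Then $Ax(1)=0$, so all later terms can be made zero and equality holds.
\end{proof}

\subsection{Deadbeat Control Design Strategy}
The deadbeat strategy is $M=0$. Its trajectory is $x_0,y,0,0,\dots$, and so
\begin{equation}\label{JD}
J_P(\GD)=|x_0|^2+\sum_{i=1}^n\bigl[\phi_{b_{ii}}(A_ix_0,y_i)+\phi_{b_{ii}}(A_iy,0)\bigr].
\end{equation}
For $x_0=0$ this is $|B^{-1}y|^2+|y|^2+|B^{-1}Ay|^2$. Since $V(y)\le|y|^2+|B^{-1}Ay|^2$, formula~\eqref{JC} confirms that $J_P(K_C^*)$ satisfies (B2).

\begin{lemma}\label{upper}
$r_\p(\GD)\le\beta$.
\end{lemma}
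\begin{proof}
Compare \eqref{JD} with \eqref{lower} term by term using Lemma~\ref{shear}(\textit{b}), and apply (B1).
\end{proof}

\section{Plant Graph Influence on Achievable Performance}\label{s4}
In the next two lemmas, node $i$ drives a node $\ell$ whose model is hidden from the designer of $i$. That is,
\begin{equation}\label{hidden}
(i,\ell)\in E_\p,\qquad \ell\ne i,\qquad (\ell,i)\notin E_\C .
\end{equation}

\begin{lemma}\label{key}
Assume \eqref{hidden}. Let $\Gamma\in\C$ and $c<\infty$ satisfy $J_P(\Gamma)\le c\,J_P(\GD)$ whenever $x_0=0$. Then, for every $(A,B,D)$ and every $v\in\mathbb R^n$,
\[
v_i^2+(M^{(0)}v)_i^2\le c\,v_i^2 .
\]
\end{lemma}
\begin{proof}
Replace $A_\ell$ by $s^2e_i^T$ and $b_{\ell\ell}$ by $s$, where $s\ge\epsilon$. Row $i$ of $M$ does not change. Take $x_0=0$ and $y=v$, so that $x(1)=v$ and $x(2)=M^{(0)}v$. Apply Lemma~\ref{shear}(\textit{a}) to the terms of node $\ell$ with $k=1,2$ in~\eqref{cost}. This gives
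\[
\frac{s^4}{1+s^2}\bigl(v_i^2+(M^{(0)}v)_i^2\bigr)\le J_P(\Gamma)\le c\,J_P(\GD)=c\,s^2v_i^2+O(1).
\]
Divide by $s^2$ and let $s\to\infty$.
\end{proof}

\begin{lemma}\label{lb}
Assume \eqref{hidden}, and let $(j,i)\in E_\p$ for some $j\ne i$. Then $r_\p(\Gamma)\ge\beta$ for every $\Gamma\in\C$.
\end{lemma}
\begin{proof}
We may assume that $c=r_\p(\Gamma)$ is finite. By (B2), Lemma~\ref{key} applies, and $v=e_j$ shows that the $(i,j)$ entry of $M^{(0)}$ always vanishes. Choose $(p,\eta)\ne(0,0)$ with $\phi_\epsilon(p,\eta)=\beta\psi_\epsilon(p,\eta)$, and take
\[
A=tp\,e_ie_j^T,\qquad B=\epsilon I,\qquad D=0,\qquad x_0=e_j,\qquad y=t\eta\,e_i .
\]
Then $A_ix_0=tp$, $x_i(1)=t\eta$ and $Ay=0$. By \eqref{cost}, (B1) and the equality case of Lemma~\ref{central},
\[
\frac{J_P(\Gamma)}{J^*(P)}\ge\frac{t^2\phi_\epsilon(p,\eta)}{1+t^2\psi_\epsilon(p,\eta)}\longrightarrow\beta\qquad(t\to\infty).\qedhere
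\]
\end{proof}

\subsection{Plant Graphs without Sinks}
We can now prove \cite[Theorem~4.4]{FLJ}.

\begin{theorem}\label{main}
Suppose that $G_\p$ has no sink, $G_\K\supseteq G_\p$, and $G_\C$ is totally disconnected.

\noindent\textup{(\textit{a})} For any benchmark, every $\Gamma\in\C$ satisfies $r_\p(\Gamma)\ge r_\p(\GD)=\beta$.

\noindent\textup{(\textit{b})} The strategy $\GD$ is undominated. In fact, if $\Gamma\in\C$ satisfies $J_P(\Gamma)\le J_P(\GD)$ whenever $x_0=0$, then $\Gamma=\GD$.
\end{theorem}
\begin{proof}
As there is no sink, every node $i$ satisfies \eqref{hidden} for some $\ell$, and some node $i$ receives an edge from another node. So (\textit{a}) follows from Lemmas~\ref{upper} and~\ref{lb}.

For (\textit{b}), Lemma~\ref{key} with $c=1$ gives $M^{(0)}=0$. When $x_0=0$, the trajectory of $\Gamma$ therefore begins $0,y,0$, and the terms with $k=0,1$ in~\eqref{cost} already add up to $J_P(\GD)$. All other terms must vanish, so $x(k)=0$ for $k\ge2$. Now \eqref{rec} reads $0=x(k+2)=M^{(k)}y$ for all $k\ge0$. Since $y$ is arbitrary, $M=0$, that is, $\Gamma=\GD$.
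\end{proof}

\subsection{Plant Graphs with Sinks}
The proof of the main theorem is complete, and we turn to the converse of its part~(\textit{b}). In~\cite{FLJ} a strategy $\Gamma^\Theta$ is said to dominate $\GD$ whenever there is a sink. Consider, however, two nodes joined by the single edge $(1,2)$, with
\[
\epsilon=1,\qquad A=e_2e_1^T,\qquad B=I,\qquad D=0,\qquad x_0=e_1,\qquad w_0=e_2 .
\]
Here $\GD$ is $u=-Ax$ and costs $2$, while $\Gamma^\Theta$ is $u=-\frac12Ax$ and costs $1+\frac14+\frac94=\frac72$. Part~(\textit{a}) of the next theorem shows that no strategy dominates $\GD$ on this graph. Part~(\textit{b}) gives a sense in which the criterion of~\cite{FLJ} is valid.

\begin{theorem}\label{sinks}
Suppose that $G_\K\supseteq G_\p$ and $G_\C$ is totally disconnected.

\noindent\textup{(\textit{a})} $\GD$ is undominated if and only if no sink of $G_\p$ has a self-loop.

\noindent\textup{(\textit{b})} If $G_\p$ has no isolated node and domination is tested only on plants with $x_0=0$, then $\GD$ is undominated if and only if $G_\p$ has no sink.
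\end{theorem}
\begin{proof}
(\textit{a}) Suppose that no sink has a self-loop and that $\Gamma\in\C$ is never worse than $\GD$. By Lemma~\ref{key}, the rows of $M^{(0)}$ at non-sinks vanish. Let $i$ be a sink, so that $a_{ii}=0$. Setting the other rows of $A$ to zero does not change row $i$ of $M$. For any $x_0$, put $p=A_ix_0$ and $y=p\,e_i/(1+b_{ii}^2)$. Then $Ay=0$ and
\[
J_P(\GD)=|x_0|^2+p^2/(1+b_{ii}^2).
\]
By Lemma~\ref{shear}(\textit{a}), $\Gamma$ can match this only if $x_i(1)=y_i$, that is, $(M^{(0)}x_0)_i=0$. Hence $M^{(0)}=0$, and $\Gamma=\GD$ follows as in Theorem~\ref{main}.

Conversely, let $i$ be a sink with a self-loop. Put $\kappa=2+\epsilon^2$ and, for $\delta>0$, define a proper rational function $m$ by
\[
1-z^{-1}m(z)=(1+\delta z^{-1}+\delta\kappa z^{-2})^{-1}.
\]
Let $\Gamma$ have $M=m\,e_ie_i^T$ when $A_i=e_i^T$ and $b_{ii}=\epsilon$, and $M=0$ otherwise. Then $\Gamma\in\C$. As $i$ is a sink, only the terms of node $i$ in~\eqref{cost} can differ from those of $\GD$.

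Write $p=x_i(0)$ and $\eta=y_i$. On the modified models, \eqref{rec} shows that the sequence $x_i$ equals $(p,\eta,0,\dots)+\delta h$, where $h=(0,\,p,\,\eta+\kappa p,\,\kappa\eta,\,0,\dots)$. The terms of node $i$ sum to $Q(x_i)/\epsilon^2$, where
\[
Q(f)=\sum_{k\ge0}\bigl[(f(k+1)-f(k))^2+\epsilon^2f(k+1)^2\bigr].
\]
Consequently,
\begin{align*}
\epsilon^2\bigl(J_P(\Gamma)-J_P(\GD)\bigr)
&=2\delta\bigl[(\eta-p)p+\epsilon^2\eta p-\eta(\eta+\kappa p-p)\bigr]+\delta^2Q(h)\\
&=-2\delta(p^2+\eta^2)+\delta^2Q(h).
\end{align*}
Here $Q(h)$ is a quadratic form in $(p,\eta)$ that depends only on $\epsilon$. For small $\delta$ the difference is negative definite in $(p,\eta)$, so $\Gamma$ dominates $\GD$.

(\textit{b}) The ``if'' part is Theorem~\ref{main}(\textit{b}). For a sink $i$, take $M=e_iA_i/(1+b_{ii}^2)$ when $a_{ii}=0$, and $M=0$ otherwise. In the first case $Ae_i=0$. So for $x_0=0$, the only change in~\eqref{JD} is that $(A_iy)^2/b_{ii}^2$ becomes $(A_iy)^2/(1+b_{ii}^2)$. This is a strict gain on some plant, because $i$ is not isolated.
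\end{proof}

\section{Design Graph Influence on Achievable Performance}\label{s5}
Lemmas~\ref{key} and~\ref{lb} require only one edge to be missing from the design graph. They therefore also give Theorems~4.6(\textit{a}) and~5.1 of~\cite{FLJ}, in a common form.

\begin{theorem}
Let $G_\K\supseteq G_\p$. Suppose that $G_\p$ contains edges $(j,i)$ and $(i,\ell)$ with $j\ne i$ and $\ell\ne i$, and that $(\ell,i)\notin E_\C$. Then, for any benchmark, $r_\p(\Gamma)\ge r_\p(\GD)=\beta$ for all $\Gamma\in\C$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{upper} and~\ref{lb}.
\end{proof}

\section{Conclusions}\label{s6}
With the benchmark made explicit, the main theorem of~\cite{FLJ} reduces to a change of variables, the norm of a shear, and one limiting argument. The same tools show that, under purely local design, the deadbeat strategy can be improved uniformly exactly when a sink has a self-loop. We have not re-examined the competitive ratio or the undominatedness of $\Gamma^\Theta$. The upper bound on that ratio in \cite[Lemma~4.5]{FLJ} is derived from the domination claim refuted above, so it needs a different argument.

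\end{document}
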